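# Uniform self-concordant smoothing of convex functions at every order below three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex functions can be approximated, uniformly on all of $\mathbb R^n$, by generalized self-concordant functions of a given order $\nu$. We prove that every Lipschitz convex function, and every Moreau envelope, can be so approximated for every $\nu\in[2,3)$. For $\nu\ge3$ this fails already for the absolute value. For an $L$-Lipschitz function and accuracy $\varepsilon$, the self-concordance constant is at most $C_\nu(n\log 2n)^{\nu/2}L^{3-\nu}\varepsilon^{\nu/2-2}$, which is optimal in $L$ and $\varepsilon$. When self-concordance is measured along lines, the dimension factor drops to $\sqrt{n\log 2n}$, which is optimal up to the logarithm. The nearly worst case is the $\ell_1$-norm, whose best smoothing error we compute exactly. For $\nu>2$, neither ordinary convolution nor infimal convolution with a supercoercive kernel gives such a result. Our construction averages nested log-sum-exp functions built on the domain of the conjugate.

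**2020 AMS Subject Classification:** 90C25; 41A29; 52A41

## 1. Introduction

A standard way to apply Newton-type methods to the composite problem

$$\min_{x\in\mathbb R^n} f(x)+g(x),\tag{1.1}$$

with a smooth convex loss $f$ and a nonsmooth convex penalty $g$, is to work with a smooth approximation $g_s$ of $g$. Classical smoothing [4, 6, 12] controls the Lipschitz constant of $\nabla g_s$, and its optimal form is known for sublinear functions [17]. Newton's method benefits from a different property, the relative stability of the Hessian. This is expressed by self-concordance [13], or more generally by the generalized self-concordance of order $\nu$ of Sun and Tran-Dinh [18]. Order $3$ is the classical notion, and order $2$ goes back to Bach [3].

Adeoye and Bemporad [1] accordingly introduced *self-concordant smoothing functions*, which are generalized self-concordant functions that epi-converge to $g$. Their experiments use the kernel $\sqrt{1+t^2}-1$, which they list with the intermediate order $\nu=2.6$. The resulting smoothing of the $\ell_1$-norm has a property that their definition does not require: its error is bounded on the whole space. If $\sup|g_s-g|\le\varepsilon$, then a minimizer of $f+g_s$ is $2\varepsilon$-optimal for (1.1), whatever the loss and wherever the solution lies. This suggests the following question.

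> *For which orders $\nu$ does every Lipschitz convex penalty have a generalized self-concordant approximation with uniformly small error, and how large must the constant be?*

The available constructions do not answer it for any $\nu>2$. Sun and Tran-Dinh [18, §2.6] treat particular functions, and conjugates that already have a self-concordant structure. Azagra [2] approximates every finite convex function uniformly by real-analytic convex functions, but without self-concordance bounds. Log-sum-exp functions approximate convex functions on compact sets [7] and have order $2$. The log-Laplace transform of a log-concave measure has order $3$, by a result of Bubeck and Eldan [5] (see also [9]), but its error is unbounded: it turns $|t|$ into $|t|-\mu\log|t|+O(1)$ for large $|t|$. The order-$3$ losses of Ostrovskii and Bach [14] contain a similar logarithm. Finally, the last proposition of [1, §3.1], in the arXiv version, asserts that infimal convolution with a supercoercive generalized self-concordant kernel always gives a generalized self-concordant function. This is incorrect. For the $\ell_1$-norm it fails for every such kernel and every $\nu\ge2$ (Proposition 3.1).

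We show that, among the orders $\nu\ge2$, the answer is exactly $\nu<3$. For an $L$-Lipschitz convex $g$ and accuracy $\varepsilon$, we construct a single function $g_s$ that has every order in $[2,3)$. At a prescribed order $\nu$ it satisfies

$$M_\nu(g_s)\le C_\nu\,(n\log 2n)^{\nu/2}L^{3-\nu}\varepsilon^{\nu/2-2},\qquad M^\circ_\nu(g_s)\le C_\nu\,(n\log 2n)^{1/2}L^{3-\nu}\varepsilon^{\nu/2-2}.$$

Here $M_\nu$ is the constant of [18] and $M_\nu^\circ$ is the constant along lines; both formulations appear in [1]. The second bound is optimal up to a factor $C_\nu\sqrt{\log 2n}$. We also obtain a self-concordant smoothing function for every closed proper convex $g$, with the power of the smoothing parameter stated in [1].

The proof has three ingredients.

1. We write $g$ as a maximum of affine functions and group their slopes into nested boxes. Each maximum is replaced by a log-sum-exp, at a temperature that decreases with the size of the box. The errors are then summable. Such nested functions come from McFadden's choice model [11], and their use across scales follows the chaining of exponential weights by Cesa-Bianchi and Lugosi [8].
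2. The Hessian is a sum of rank-one terms indexed by pairs of slopes. Some of these terms vary too quickly. We average several nested functions so that each such term is dominated by a slowly varying term from another member of the average.
3. The outermost log-sum-exp is comparable with a log-Laplace transform. Estimates for log-concave measures, used as in [5], then provide the lower bound on curvature that an order $\nu>2$ requires.

**Paper organization.** Section 2 fixes notation. Section 3 treats the two convolution methods and the $\ell_1$-norm. Section 4 describes the construction. Section 5 analyzes it and proves the main results, Theorem 5.4 and Corollary 5.5. Section 6 records what remains open.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_r$ for the closed ball of radius $r$ about the origin, and $\Gamma_0(\mathbb R^n)$ for the closed proper convex functions. The conjugate of $g$ is $g^\star$, infimal convolution is denoted by $\square$, and $h_\mu:=\mu h(\cdot/\mu)$. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

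We use the following standard facts [16]. A convex function has a $1$-Lipschitz gradient if and only if its conjugate is $1$-strongly convex. For $g\in\Gamma_0(\mathbb R^n)$, the Moreau envelope $e_\mu g:=g\,\square\,\|\cdot\|^2/(2\mu)$ has a $(1/\mu)$-Lipschitz gradient and epi-converges to $g$ as $\mu\downarrow0$. If $g$ is $L$-Lipschitz, then $0\le g-e_\mu g\le\mu L^2/2$.

**Definition 2.1.** Let $F\in\mathcal C^3(\mathbb R^n)$ be convex, let $\nu\ge2$, and put $\|u\|_x:=\langle\nabla^2F(x)u,u\rangle^{1/2}$. We denote by $M_\nu(F)$ the infimum of the constants $M$ such that

$$|\langle\nabla^3F(x)[v]u,u\rangle|\le M\,\|u\|_x^2\,\|v\|_x^{\nu-2}\qquad\text{for all }x,u\text{ and all unit vectors }v.\tag{2.1}$$

We define $M_\nu^\circ(F)$ in the same way, requiring (2.1) only for $u=v$. The function $F$ is *generalized self-concordant of order $\nu$* if $M_\nu(F)<\infty$, and is so *along lines* if $M_\nu^\circ(F)<\infty$.

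Clearly $M_\nu^\circ\le M_\nu$. Throughout, $\theta:=\nu-2$. The chain rule and Grönwall's inequality give the following properties.

- **S.1** Replacing $F$ by $\tau F(\cdot/s)$, with $\tau,s>0$, multiplies both constants by $\tau^{1-\nu/2}s^{\nu-3}$.
- **S.2** If $M_\nu^\circ(F)\le M$, the second derivative $\psi$ of $F$ along a unit-speed line satisfies $|\psi'|\le M\psi^{\nu/2}$. Hence $\psi$ is identically zero or everywhere positive. In the latter case $\psi^{-\theta/2}$ is $(\theta M/2)$-Lipschitz.
- **S.3** If (2.1) holds with $\nu=2$ on a convex set, then $\nabla^2F(y)\preceq e^{M\|x-y\|}\nabla^2F(x)$ for $x,y$ in that set.

We also need two results on log-concavity.

- **L.1** Linear images of log-concave random vectors are log-concave [15]. A real log-concave variable $X$ with standard deviation $\varsigma>0$ has density at most $1/\varsigma$, and $\Pr(|X-\mathbb EX|>t\varsigma)\le e^{1-t}$ [10, Lemmas 5.5 and 5.7].
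- **L.2** (Prékopa–Leindler inequality [15].) If nonnegative integrable functions satisfy $h_0(\frac{y+z}2)^2\ge h_1(y)h_2(z)$ for all $y,z$, then $(\int h_0)^2\ge\int h_1\int h_2$.

## 3. Limits of self-concordant smoothing

### 3.1. Smoothing by convolution

At order $2$, a uniform approximation of a Lipschitz convex function can be obtained by convolving it with a smooth density whose logarithm is Lipschitz. The next result shows that higher orders need a different method.

**Proposition 3.1.**

1. *Let $h\in\Gamma_0(\mathbb R^n)$ be supercoercive and $\mu>0$. Then $\|\cdot\|_1\,\square\,h_\mu$ is not generalized self-concordant of any order $\nu\ge2$, even along lines.*
2. *Let $g(t):=\sum_{k\ge1}2^{-k}(|t-4^k|-4^k)$, which is convex and $1$-Lipschitz. Let $\chi$ be any probability measure on $\mathbb R$ with finite first moment. Then $g*\chi$ is not generalized self-concordant of any order $\nu\in(2,3]$.*

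*Proof.* (1) By supercoercivity, $h_\mu^\star$ is finite. So there is $z\in\partial h_\mu^\star(\mathbf 1)$, where $\mathbf 1$ is the vector of ones. For $y$ in the nonnegative orthant, $\mathbf 1$ is a subgradient both of $\|\cdot\|_1$ at $y$ and of $h_\mu$ at $z$. Hence

$$(\|\cdot\|_1\,\square\,h_\mu)(y+z)=\langle\mathbf 1,y\rangle+h_\mu(z).$$

The function is therefore affine with gradient $\mathbf 1$ on a nonempty open set. If it were generalized self-concordant along lines, S.2 would make it affine everywhere. But the same argument gives an open set on which its gradient is $-\mathbf 1$.

(2) Suppose otherwise. Then $\psi:=(g*\chi)''$ is the density of $2\sum_k2^{-k}\chi(\cdot-4^k)$. Let $I_k:=[\frac12 4^k,\frac32 4^k]$. Every point $4^l$ with $l\ne k$ is at distance at least $4^{k-1}$ from $I_k$, so Markov's inequality gives $\int_{I_k}\psi=O(2^{-k})$.

Choose $r>0$ with $\chi([-r,r])\ge\frac12$. At some point within distance $r$ of $4^k$ we have $\psi\ge2^{-k}/(2r)$. By S.2, $\psi$ is at least a fixed multiple of $2^{-k}$ on an interval of length $2^{k\theta/2}$ around that point. For large $k$ this interval lies in $I_k$, which contradicts the bound on $\int_{I_k}\psi$. ∎

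The kernel $\sqrt{1+t^2}-1$ is not supercoercive, so the smoothing used in the experiments of [1] is not affected by part 1.

### 3.2. Optimal smoothing of the $\ell_1$-norm

The obstruction at order $3$ in the next theorem comes from the classical lower bound on the Hessian of a self-concordant function [13]. The formula for $\nu<3$ shows how the error diverges as that order is approached. It also shows that a diagonal Hessian costs nothing for this penalty.

**Theorem 3.2.** *Let $M>0$, $\nu\in[2,3)$ and $\lambda:=2-\nu/2$. Then*

$$\inf_{M_\nu^\circ(F)\le M}\ \sup_{x\in\mathbb R^n}\big|F(x)-\|x\|_1\big|=\frac{n\lambda}{2(3-\nu)}\,(\lambda M)^{-1/\lambda}.\tag{3.1}$$

*The value is the same if the infimum is restricted to separable $F$ with $M_\nu(F)\le M$. For $\nu\ge3$, the left-hand side is infinite.*

*Proof.* Suppose that $M_\nu^\circ(F)\le M$ and that $\mathcal E:=F-\|\cdot\|_1$ is bounded. Fix $x$ with $i$-th coordinate $x^{(i)}=0$, and let $\psi$ be the second derivative of $t\mapsto F(x+te_i)$. This convex function has limiting slopes $\pm1$, so $\int\psi=2$, and $\psi>0$ by S.2. Taylor's formula gives

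$$\mathcal E(x)-\frac{\mathcal E(x+re_i)+\mathcal E(x-re_i)}2=\frac12\int\min\{|t|,r\}\,\psi(t)\,dt.\tag{3.2}$$

If $\nu\ge3$, then $\min\{\psi,1\}^{-1/2}$ is $(M/2)$-Lipschitz. Thus $\psi$ is at least a positive multiple of $1/(1+t^2)$, and (3.2) is unbounded in $r$. This is a contradiction.

Let $\nu<3$ and $S(t):=\int_t^\infty\psi$. Since $|(\psi^\lambda)'|\le\lambda M\psi$ and $\liminf_{t\to\infty}\psi(t)=0$, we have $\psi^\lambda\le\lambda MS$. Let $\bar t$ be the median, so that $S(\bar t)=1$. Using $S$ as the variable of integration,

$$\int_{\bar t}^\infty(t-\bar t)\psi\,dt=\int_{\bar t}^\infty S\,dt\ge\int_0^1\frac{S\,dS}{(\lambda MS)^{1/\lambda}}=\frac{\lambda(\lambda M)^{-1/\lambda}}{3-\nu}=:\Delta.\tag{3.3}$$

The same bound holds to the left of $\bar t$. A median minimizes the mean absolute deviation, so $\frac12\int|t|\psi\ge\Delta$. By (3.2), for every $\xi>0$ some change of the $i$-th coordinate lowers $\mathcal E$ by at least $\Delta-\xi$. Start at the origin and change each coordinate in turn. This shows that the oscillation of $\mathcal E$ is at least $n\Delta$, so $\sup|\mathcal E|\ge n\Delta/2$.

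For the converse, let $\psi_0$ be the even function with $\psi_0(0)^\lambda=\lambda M$ and $\psi_0'=-M\psi_0^{\nu/2}$ on $(0,\infty)$. It has integral $2$ and gives equality in (3.3). Put $\psi_\xi(t):=k_\xi\psi_0(\sqrt{t^2+\xi^2})$, with $k_\xi\ge1$ chosen so that the integral is again $2$. Then $\psi_\xi$ is smooth, $|\psi_\xi'|\le M\psi_\xi^{\nu/2}$, and $k_\xi\to1$ as $\xi\downarrow0$.

Let $\varphi$ be even with $\varphi''=\psi_\xi$. The oscillation of $\varphi(t)-|t|$ is $\int_0^\infty t\psi_\xi\le k_\xi\Delta$. For a unit vector $v$, the function $F(x):=\sum_i\varphi(x^{(i)})$ satisfies $\psi_\xi(x^{(i)})^{\theta/2}|v^{(i)}|\le\|v\|_x^\theta$, so $M_\nu(F)\le M$. After adding a constant, its error is at most $k_\xi n\Delta/2$. ∎

## 4. A nested log-sum-exp scheme

We first construct an approximation on a ball $\mathcal B_r$, with bounds that do not depend on $r$. Until Theorem 5.4 we fix $\theta\in[0,1)$ and $r>0$, and assume the following.

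- **G.1** The function $g$ is convex and $\nabla g$ is $1$-Lipschitz.
- **G.2** The domain of $g^\star$ is a closed ball $K$ of radius $\varrho>0$, and $g^\star$ is continuous on $K$.

### 4.1. Approximate subdifferentials and parameters

Put $\ell_p(x):=\langle p,x\rangle-g^\star(p)$. As a function of $p$, it is $1$-strongly concave and attains its maximum $g(x)$ at $\nabla g(x)$. Hence

$$\ell_p(x)\le g(x)-\tfrac12\|p-\nabla g(x)\|^2.\tag{4.1}$$

The $t$-subdifferential is the compact convex set $\partial_tg(x):=\{p:\ell_p(x)\ge g(x)-t\}$. Equivalently, $p\in\partial_tg(x)$ when $g(z)\ge g(x)-t+\langle p,z-x\rangle$ for all $z$. For a point $x$ and a unit vector $v$, define

$$w(t):=\max_{p\in\partial_tg(x)}|\langle v,p-\nabla g(x)\rangle|,\qquad\sigma:=w(n)/n.$$

The function $w$ is nondecreasing. By (4.1), and by contracting towards $\nabla g(x)$,

$$w(t)\le\sqrt{2t},\qquad w(\kappa t)\le\kappa\,w(t)\quad(\kappa\ge1).\tag{4.2}$$

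Let $c_0\in(0,\frac15]$ be an absolute constant, small enough for the proof of Lemma 5.2. Let $R\ge8n$ be the least integer for which

$$A:=n\log R\quad\text{and}\quad\delta:=\sqrt n/R\qquad\text{satisfy}\qquad A^2\delta^{(1-\theta)/9}\le c_0.\tag{4.3}$$

Then $R\le(2n)^{C_\theta}$, so $2n\le A\le C_\theta\,n\log 2n$. For $k\ge1$, set

$$s_k:=R^{-k^2},\qquad d_k:=\sqrt n\,s_k,\qquad\beta_k:=k^22^kA.$$

These numbers satisfy

$$d_k\le2^{1-k^2}\delta,\qquad\beta_k<\beta_{k+1}\le8\beta_k,\qquad\sum_k\beta_kd_k\le5A\delta\le1.\tag{4.4}$$

Choose $t_0\ge n$ such that $\partial_{t_0}g(x)=K$ for all $x\in\mathcal B_r$. By (4.2), $\sigma\ge\varrho/t_0$ for all such $x$ and all unit $v$. Finally, fix an integer $m\ge2$ with

$$rd_m\le1,\qquad\beta_{m-1}\ge t_0+3,\qquad d_{m-1}\le c_0\varrho/t_0.\tag{4.5}$$

### 4.2. The smoothing function

For $1\le k\le m$, a *box of level $k$* is a cube $y+[0,s_k]^n$ that meets $K$, where $y\in s_{k+1}\mathbb Z^n$. Its diameter is $d_k$. The box is *aligned* if $y\in s_k\mathbb Z^n$.

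The *children* of a box of level $k<m$ are the aligned boxes of level $k+1$ that it contains. There are at most $(s_k/s_{k+1})^n=e^{(2k+1)A}$ of them. The same number bounds how many boxes of level $k$ contain a given child. The aligned boxes of level $m$ are called *leaves*. A leaf $a$ lies in exactly one aligned box $a_k$ of each level $k$.

Let $p_a$ minimize $g^\star$ on the leaf $a$. For leaves $a$ and boxes $W$ of level $k<m$, define

$$F_a:=\ell_{p_a}-3,\qquad F_W:=\frac1{\beta_k}\log\sum_{Q\text{ child of }W}e^{\beta_kF_Q}.$$

For $1\le j<m$, define

$$\Phi_j:=2^j\log\sum_{W\text{ box of level }j}e^{2^{-j}F_W},\qquad\Phi:=\sum_{j=1}^{m-1}\omega_j\Phi_j.\tag{4.6}$$

The weights $\omega_j$ are proportional to $j^{-4}2^{-j}$ and sum to one, so $j^{-4}2^{-j}\le\omega_j\le2j^{-4}2^{-j}$. All sums are finite, and all these functions are smooth and convex.

**Lemma 4.1.** *Let $g_W:=\max_{p\in W}\ell_p$. On $\mathcal B_r$,*

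$$g_W-4\le F_W\le g_W,\qquad g-4\le\Phi_j\le g+5\beta_j,\qquad|\Phi-g|\le17A.$$

*The upper bounds on $F_W$ and $\Phi_j$ hold on all of $\mathbb R^n$.*

*Proof.* For a leaf, $F_a\le g_a-3$ everywhere, and $F_a\ge g_a-4$ on $\mathcal B_r$ because $rd_m\le1$. At level $k$, the function $F_W$ exceeds the maximum over its children by an amount between $0$ and $(2k+1)A/\beta_k\le3/(k2^k)$. These amounts sum to less than $3$. This proves the bounds on $F_W$ and the lower bound on $\Phi_j$.

By (4.1), $F_W(x)\le g(x)-\frac12\operatorname{dist}(\nabla g(x),W)^2$. The resulting bound on the sum in (4.6), extended over all lattice corners, factorizes over the coordinates. The sum of a unimodal function over a lattice in $\mathbb R$ is at most its maximum plus its integral divided by the mesh. Therefore

$$e^{2^{-j}(\Phi_j-g)}\le\Big(1+\frac{s_j+\sqrt{2\pi2^j}}{s_{j+1}}\Big)^n\le R^{(j+(j+1)^2)n}\le e^{5j^2A}.$$

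Finally, $\sum_j5\omega_j\beta_j\le10A\sum_jj^{-2}\le17A$. ∎

## 5. Self-concordance analysis

Fix $x\in\mathcal B_r$ and a unit vector $v$. Primes denote derivatives at $x$ in the direction $v$, and local norms refer to $\Phi$.

Let $F=\beta^{-1}\log\sum_\iota e^{\beta F_\iota}$, and draw $\iota$ with probability $e^{\beta(F_\iota-F)}$. Direct differentiation gives

$$\begin{gathered}\nabla F=\mathbb E\nabla F_\iota,\qquad\nabla^2F=\mathbb E\nabla^2F_\iota+\beta\operatorname{Cov}(\nabla F_\iota),\\F'''=\mathbb EF_\iota'''+3\beta\operatorname{Cov}(F_\iota',F_\iota'')+\beta^2\,\mathbb E(F_\iota'-F')^3.\end{gathered}\tag{5.1}$$

Accordingly, we associate with $\Phi_j$ a Markov chain $W_j,\dots,W_m$, called *chain $j$*. It starts at a box $W$ of level $j$ with probability $e^{2^{-j}(F_W-\Phi_j)}$. It moves from a box $W$ of level $k$ to a child $Q$ with probability $e^{\beta_k(F_Q-F_W)}$.

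Define the *gap* of a box by $t(W):=g(x)-F_W(x)\ge0$. The gap of a child is at least that of its parent. By (5.1), $\nabla F_W(x)$ is an average of points of $W$. Convexity of $F_W$ and $\Phi_j$, Lemma 4.1 and $\beta_j\ge4$ then give

$$\nabla F_W(x)\in W\cap\partial_{t(W)}g(x),\qquad\nabla\Phi_j(x)\in\partial_{6\beta_j}g(x).\tag{5.2}$$

### 5.1. Stability of the Hessian

**Lemma 5.1.** *For every $u$, we have $|\langle\nabla^3\Phi(x)[v]u,u\rangle|\le C\eta\|u\|_x^2$, where*

$$\eta:=\max_{j<m}2^{-j}w(\beta_j)+\sum_{k<m}\beta_k\min\{d_k,w(\beta_k)\}.$$

*Proof.* *Step 1: the Hessian as a sum over pairs of leaves.* In chain $j$, let $P:=p_{W_m}$ and $V_k:=\mathbb E\operatorname{Cov}(P\mid W_k)$, with no conditioning when $k=j-1$. Since $\mathbb E(P\mid W_k)=\nabla F_{W_k}$, formula (5.1) and the law of total covariance give

$$\nabla^2\Phi_j=2^{-j}(V_{j-1}-V_j)+\sum_{k=j}^{m-1}\beta_k(V_k-V_{k+1})=\sum_{k=j-1}^{m-1}\gamma_{j,k}V_k.$$

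Here $V_m=0$, and the coefficients are positive:

$$\gamma_{j,j-1}=2^{-j},\qquad\gamma_{j,j}=\beta_j-2^{-j},\qquad\gamma_{j,k}=\beta_k-\beta_{k-1}\quad(k>j).$$

Run two copies of chain $j$ that coincide through level $k$ and then continue independently. For $k=j-1$ they are independent from the start. Let $\pi_{j,k}(a,b)$ be the probability that they end at the leaves $a$ and $b$, and put $\Lambda_j:=\sum_k\gamma_{j,k}\pi_{j,k}$. Then, identically in $x$,

$$\|u\|_x^2=\frac12\sum_{a,b}\Big(\sum_j\omega_j\Lambda_j(a,b)\Big)\langle u,p_a-p_b\rangle^2.$$

Only the $\Lambda_j$ depend on $x$. It therefore suffices to prove, for a fixed pair $(a,b)$, that

$$\sum_j\omega_j|\Lambda_j'|\le C\eta\sum_j\omega_j\Lambda_j.\tag{5.3}$$

*Step 2: derivatives along paths.* The numbers $D_k:=\max\{t(a_k),t(b_k)\}$ are nondecreasing in $k$. Let $i\in\{1,\dots,m-1\}$ be the least index such that

$$D_{k+1}\le\beta_k\qquad\text{for all }i\le k<m.$$

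It exists because $D_m\le t_0+3\le\beta_{m-1}$. Put $\kappa_j:=8^{\max\{i-j,0\}}$. By (4.4), $D_{k+1}\le\beta_{\max\{i,k\}}\le\kappa_j\beta_k$ for all $j\le k<m$.

Consider a path of chain $j$ that ends at $a$ or $b$. Its boxes of levels $k$ and $k+1$ have gaps at most $D_{k+1}$. By (5.2) and (4.2), the logarithmic derivative of its starting probability has absolute value

$$2^{-j}|F_{W_j}'-\Phi_j'|\le2^{-j}\big(w(\kappa_j\beta_j)+w(6\beta_j)\big)\le7\kappa_j2^{-j}w(\beta_j).$$

For its transition from level $k$, the corresponding quantity is

$$\beta_k|F_{W_{k+1}}'-F_{W_k}'|\le2\kappa_j\beta_k\min\{d_k,w(\beta_k)\}.$$

Each $\pi_{j,k}$ is a sum of products of such probabilities along two paths. Hence

$$|\Lambda_j'|\le14\,\kappa_j\,\eta\,\Lambda_j.\tag{5.4}$$

For $j\ge i-7$ we have $\kappa_j\le8^7$, which suffices for these terms of (5.3).

*Step 3: chain $i$ dominates the chains $j\le i-8$.* Suppose that such a $j$ exists. Put $B:=i^2A$, so that $\beta_i=2^iB$. By minimality of $i$,

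$$\beta_i/8\le\beta_{i-1}<D_i\le\beta_i.$$

By symmetry, assume $t(a_i)=D_i$.

Along a path the values $F_{W_k}(x)$ do not increase, and $\beta_k\ge2^{-j}$. Thus each path of chain $j$ to $a_i$ has probability at most

$$e^{2^{-j}(F_{a_i}-\Phi_j)}\le e^{2^{-j}(4-\beta_i/8)}\le e^{2-32B}.$$

Such a path is determined by its first box, so there are at most $e^{(2j+1)A}\le e^B$ of them. Chain $j$ therefore visits $a_i$ with probability at most $e^{-30B}$. On the other hand, by Lemma 4.1, chain $i$ starts at $a_i$ with probability at least $e^{-2^{-i}\cdot6\beta_i}=e^{-6B}$. The same lower bound holds for $b_i$.

From level $i$ onwards the two chains have the same transitions. If $k<i$, the two copies continue independently from $a_i$ and $b_i$, so

$$\pi_{j,k}\le e^{-30B}\Pr(a\mid a_i)\Pr(b\mid b_i)\le e^{-18B}\pi_{i,i-1}.$$

If $k\ge i$, the two copies of chain $j$ must visit $a_i$ together, so $\pi_{j,k}\le e^{-24B}\pi_{i,k}$.

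Moreover, $\sum_{k<i}\gamma_{j,k}=\beta_{i-1}\le4^iB\,\gamma_{i,i-1}$, and $\gamma_{j,k}\le\gamma_{i,k}$ for $k\ge i$. It follows that $\Lambda_j\le4^iBe^{-18B}\Lambda_i$. Since $\omega_j\le32^{i-j}\omega_i$ and $i\le B$,

$$\sum_{j\le i-8}\kappa_j\omega_j\Lambda_j\le i\,1024^iB\,e^{-18B}\,\omega_i\Lambda_i\le\omega_i\Lambda_i.$$

Together with (5.4), this proves (5.3). ∎

### 5.2. Curvature estimates

Lemma 5.1 bounds the variation of the Hessian by the widths of approximate subdifferentials. We now compare those widths with the Hessian itself. The overlap between the boxes in (4.6) makes this comparison dimension-free.

**Lemma 5.2.** *For each $j<m$ there is a number $\varsigma_j$ with $c\sigma\le\varsigma_j\le C2^{j/2}$ such that, if $d_j\le c_0\sigma$, then*

$$\Phi_j''\ge c\,2^{-j}\varsigma_j^2,\qquad|\Phi_j'''|\le C(4^{-j}\varsigma_j^3+\delta).$$

*Proof.* *Step 1: a log-concave comparison.* Write $T:=2^j$, $s:=s_j$ and $\bar s:=s_{j+1}$. Let $Z$ be the lower corner of the first box of chain $j$, plus an independent uniform point of $[0,\bar s)^n$. Its density at $y$ is proportional to $e^{F_{W(y)}(x)/T}$. Here $W(y)$ is the cube of side $s$ whose lower corner is $y$ rounded down to $\bar s\mathbb Z^n$, and the density is zero if this cube misses $K$.

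Define the concave functions

$$G_-(y):=\sup_{p\in y+[0,s-\bar s]^n}\ell_p(x),\qquad G_+(y):=\sup_{p\in y+[-\bar s,s]^n}\ell_p(x).$$

The cube $W(y)$ lies between the two cubes used here. So Lemma 4.1 gives $G_-(y)-4\le F_{W(y)}(x)\le G_+(y)$.

The set $\{G_\pm\ge g(x)-t\}$ is the sum of the convex set $\partial_tg(x)$ and a cube of side $s\pm\bar s$. Up to translation, the larger set lies in the dilate of the smaller one by the factor $(s+\bar s)/(s-\bar s)$. Since $\bar s/s\le R^{-3}$, their volumes differ by a factor at most $2$. Integrating over $t$ gives $\int e^{G_+/T}\le2\int e^{G_-/T}$.

Hence the density of $Z$ is at most $2e^2\rho$, where $\rho$ is the log-concave probability density proportional to $e^{G_+/T}$. Let $Y$ have density $\rho$, and define $\varsigma_j$ as the standard deviation of $\langle v,Y\rangle$. By L.1, the variable $\langle v,Z\rangle$ has density at most $C/\varsigma_j$, and

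$$\operatorname{Var}\langle v,Z\rangle\ge c\varsigma_j^2,\qquad\mathbb E|\langle v,Z-\mathbb EY\rangle|^3\le C\varsigma_j^3.\tag{5.5}$$

*Step 2: the lower bound on $\varsigma_j$.* Let $p\in\partial_ng(x)$, so that $\rho(p)\ge e^{-n}\max\rho$. The slab $S:=\{y:|\langle v,y-\mathbb EY\rangle|\le2\varsigma_j\}$ has probability at least $3/4$. Log-concavity gives $\rho(\frac{p+y}2)\ge e^{-n/2}\rho(y)$, so

$$\Pr\big(Y\in\tfrac12(p+S)\big)\ge\tfrac34\,2^{-n}e^{-n/2}.$$

On this event, $|\langle v,Y-\mathbb EY\rangle|\ge\frac12|\langle v,p-\mathbb EY\rangle|-\varsigma_j$. The tail bound in L.1 forces $|\langle v,p-\mathbb EY\rangle|\le Cn\varsigma_j$. This also applies to $p=\nabla g(x)$. Thus $w(n)\le Cn\varsigma_j$, that is, $\sigma\le C\varsigma_j$.

*Step 3: the upper bound on $\varsigma_j$.* The cube defining $G_+$ has diameter at most $1$. By strong concavity of $p\mapsto\ell_p(x)$, for $q\ge0$,

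$$G_+\big(\tfrac{y+z}2\big)\ge\tfrac12\big(G_+(y)+G_+(z)\big)+\tfrac18q^2\qquad\text{whenever }\|y-z\|\ge q+1.$$

Apply L.2 to the restrictions of $\rho$ to two half-spaces at distance $q+1$. The product of their probabilities is at most $e^{-q^2/(4T)}$. Hence $\langle v,Y\rangle$ differs from its median by more than $q+1$ with probability at most $4e^{-q^2/(4T)}$. This gives $\varsigma_j\le C\sqrt T$.

*Step 4: the derivatives of $\Phi_j$.* Let $X:=F_{W_j}'$. Both $\nabla F_{W_j}(x)$ and $Z$ lie in $W_j$. If $d_j\le c_0\sigma$, then Step 2 gives

$$|X-\langle v,Z\rangle|\le d_j\le Cc_0\varsigma_j.$$

The constants in Steps 1–3 do not depend on $c_0$. For $c_0$ small enough, (5.5) therefore yields $\operatorname{Var}X\ge c\varsigma_j^2$ and $\mathbb E|X-\mathbb EX|^3\le C\varsigma_j^3$. By (5.1), $\Phi_j''\ge2^{-j}\operatorname{Var}X$, which is the first assertion.

The gradients belonging to the children of a box of level $k$ differ by at most $d_k$. Induction from the leaves, using (5.1) and (4.4), gives

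$$0\le F_W''\le\sum_k\beta_kd_k^2\le\delta,\qquad|F_W'''|\le\sum_k(3\beta_kd_k\delta+\beta_k^2d_k^3)\le4\delta.$$

One more application of (5.1) gives $|\Phi_j'''|\le4\delta+C2^{-j}\varsigma_j\delta+C4^{-j}\varsigma_j^3$. The second assertion now follows from Step 3. ∎

**Proposition 5.3.** *For $x\in\mathcal B_r$, every $u$, every unit vector $v$ and every $\alpha\in[0,1)$,*

$$|\langle\nabla^3\Phi(x)[v]u,u\rangle|\le C_\alpha A^2\,\|u\|_x^2\|v\|_x^\alpha,\tag{5.6}$$

$$|\langle\nabla^3\Phi(x)[v]u,u\rangle|\le C_\theta A^{(1+\theta)/2}\,\|u\|_x^2\|v\|_x^\theta,\tag{5.7}$$

$$|\Phi'''|\le C_\theta\,\|v\|_x^{2+\theta}.\tag{5.8}$$

*Proof.* By (4.2), $w(\beta_k)\le\min\{\beta_k\sigma,\sqrt{2\beta_k}\}$. Use $\min\{y,z\}\le y^\alpha z^{1-\alpha}$ in the definition of $\eta$, and then (4.4). For every $\alpha\in[0,1)$ we obtain

$$\eta\le\Big(\sqrt2\max_j2^{-j}\beta_j^{(1+\alpha)/2}+\sum_k\beta_k^{1+\alpha}d_k^{1-\alpha}\Big)\sigma^\alpha\le C_\alpha\big(A^{(1+\alpha)/2}+A^2\delta^{1-\alpha}\big)\sigma^\alpha.\tag{5.9}$$

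Since $\|v\|_x^2\ge\omega_j\Phi_j''$, Lemma 5.2 gives

$$2^{-j}\varsigma_j\le Cj^2\|v\|_x\qquad\text{whenever }d_j\le c_0\sigma.\tag{5.10}$$

Take the least such $j$, which is below $m$ by (4.5). Then $\sigma\le Cj^22^j\|v\|_x$. We also have $\sigma\le C2^{-(j-1)^2}$, by minimality if $j>1$ and by $\sigma\le\sqrt2$ if $j=1$. Consequently,

$$\sigma^{1+\zeta}\le C_\zeta\|v\|_x\qquad\text{for every }\zeta>0.\tag{5.11}$$

Apply (5.9) with an exponent $\alpha(1+\zeta)<1$, followed by (5.11) and Lemma 5.1. This proves (5.6). For the other two estimates we distinguish two cases.

*Case 1: $\sigma<\delta^{1/3}$.* Put $\zeta:=(1-\theta)/3$ and use (5.9) with $\alpha=\theta+2\zeta$. By (4.3) and (5.11),

$$\eta\le C_\theta A^2\sigma^{\theta+2\zeta}\le C_\theta A^2\delta^{\zeta/3}\sigma^{\theta(1+\zeta)}\le C_\theta\|v\|_x^\theta.$$

Lemma 5.1 gives both (5.7) and (5.8).

*Case 2: $\sigma\ge\delta^{1/3}$.* Now $d_j\le\delta\le\delta^{2/3}\sigma\le c_0\sigma$ for every $j$. In particular, (5.10) with $j=1$ gives $\sigma\le C\|v\|_x$. Estimate (5.7) follows from Lemma 5.1 and (5.9) with $\alpha=\theta$, since $A^2\delta^{1-\theta}\le1$. For every $j$, we also have

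$$2^{-j}\varsigma_j\le C\min\{j^2\|v\|_x,\,2^{-j/2}\}\le C_\theta\|v\|_x^\theta.$$

Lemma 5.2 then gives

$$|\Phi'''|\le C\sum_j\omega_j(2^{-j}\varsigma_j)\Phi_j''+C\delta\le C_\theta\|v\|_x^{2+\theta}+C\delta.$$

Finally, $\delta\le\delta^{(2+\theta)/3}\le\sigma^{2+\theta}\le C\|v\|_x^{2+\theta}$, which proves (5.8). ∎

### 5.3. Smoothing on the whole space

**Theorem 5.4.** *Let $\nu\in[2,3)$ and $\mu,\varepsilon>0$. Let $g:\mathbb R^n\to\mathbb R$ be convex with a $(1/\mu)$-Lipschitz gradient. There is a convex $g_s\in\mathcal C^\infty(\mathbb R^n)$ with $\sup|g_s-g|\le\varepsilon$ that is generalized self-concordant of every order in $[2,3)$ and satisfies*

$$M_\nu(g_s)\le C_\nu\frac{(n\log 2n)^{\nu/2}}{\mu^{(3-\nu)/2}\sqrt\varepsilon},\qquad M_\nu^\circ(g_s)\le C_\nu\frac{(n\log 2n)^{1/2}}{\mu^{(3-\nu)/2}\sqrt\varepsilon}.$$

*Proof.* First suppose that $\nabla g$ is $1$-Lipschitz, and let $r\in\mathbb N$. For small $\xi>0$, the function $\tilde g:=(1-\xi)g+\frac\xi2\|\cdot\|^2$ is within $1$ of $g$ on $\mathcal B_r$. Its conjugate is finite and $1$-strongly convex. Restrict this conjugate to a closed ball containing $\nabla\tilde g(\mathcal B_r)$ and conjugate back. The result satisfies G.1–G.2 and equals $\tilde g$ on $\mathcal B_r$.

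The construction therefore gives a smooth convex $\Phi^r$ that satisfies $|\Phi^r-g|\le18A$ and (5.6)–(5.8) on $\mathcal B_r$. These convex functions are uniformly bounded on each ball, and hence locally equi-Lipschitz. A subsequence converges locally uniformly to a convex $\Phi^\infty$ with $\sup|\Phi^\infty-g|\le18A$.

By (5.6) with $\alpha=0$ and S.3, there is a radius $r_0\in(0,1]$, independent of $r$, with the following property. On every ball of radius $r_0$ inside $\mathcal B_r$, any two Hessians of $\Phi^r$ are within a factor $e$ of each other in the semidefinite order. Let $\chi$ be a smooth even probability density supported in $\mathcal B_{r_0}$. Then

$$\nabla^2\Phi^r(y)\preceq e\,\nabla^2(\Phi^r*\chi)(x)\qquad\text{for }x\in\mathcal B_{r-1},\ \|y-x\|\le r_0.$$

Averaging (5.6)–(5.8) shows that $\Phi^r*\chi$ satisfies the same inequalities on $\mathcal B_{r-1}$, in its own local norms, with constants multiplied by at most $\sqrt e$.

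Along the subsequence, all derivatives of $\Phi^r*\chi$ converge to those of $F:=\Phi^\infty*\chi$. Thus $F$ satisfies these inequalities on all of $\mathbb R^n$. Since $0\le g*\chi-g\le\frac12$, we have

$$\sup|F-g|\le19A,\qquad M_\nu(F)\le C_\nu A^{(\nu-1)/2},\qquad M_\nu^\circ(F)\le C_\nu,$$

and $F$ has every order in $[2,3)$.

For general $\mu$ and $\varepsilon$, put $\tau:=\varepsilon/(19A)$ and $s:=\sqrt{\tau\mu}$. The function $g(s\,\cdot)/\tau$ has a $1$-Lipschitz gradient. Let $F$ be its approximation as above, and set $g_s:=\tau F(\cdot/s)$. The error is at most $\varepsilon$. By S.1, both constants are multiplied by $\tau^{-1/2}\mu^{(\nu-3)/2}$. It remains to use $A\le C_\nu\,n\log 2n$. ∎

We can now answer the question of the introduction. Let $\mathcal M_\nu(n,L,\varepsilon)$ be the supremum, over all $L$-Lipschitz convex functions $g$ on $\mathbb R^n$, of

$$\inf\big\{M_\nu(F):F\in\mathcal C^3(\mathbb R^n)\text{ convex},\ \sup|F-g|\le\varepsilon\big\}.$$

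Define $\mathcal M_\nu^\circ$ in the same way from $M_\nu^\circ$.

**Corollary 5.5.** *Let $n\ge1$, $L,\varepsilon>0$ and $\nu\ge2$. Each of $\mathcal M_\nu$ and $\mathcal M_\nu^\circ$ is finite if and only if $\nu<3$. In that case, with $U:=L^{3-\nu}\varepsilon^{\nu/2-2}$,*

$$\frac{\sqrt n}{2(3-\nu)^{2-\nu/2}}\,U\le\mathcal M_\nu^\circ\le C_\nu\sqrt{n\log 2n}\;U,\qquad\mathcal M_\nu^\circ\le\mathcal M_\nu\le C_\nu(n\log 2n)^{\nu/2}\,U.$$

*Proof.* For the upper bounds, apply Theorem 5.4 to $e_\mu g$ with $\mu=\varepsilon/L^2$ and accuracy $\varepsilon/2$.

For the lower bound, take $g=q\|\cdot\|_1$ with $q:=L/\sqrt n$. Suppose $\sup|F-g|\le\varepsilon$ and $M_\nu^\circ(F)\le M<\infty$. By S.1, $F/q$ approximates $\|\cdot\|_1$ within $\varepsilon/q$, with constant at most $Mq^{\theta/2}$ along lines. Theorem 3.2 implies $\nu<3$ and

$$\lambda Mq^{\theta/2}\ge\Big(\frac{nq\lambda}{2(3-\nu)\varepsilon}\Big)^\lambda.$$

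Since $n^\lambda q^{\lambda-\theta/2}=\sqrt n\,L^{3-\nu}$ and $\lambda^{\lambda-1}2^{-\lambda}\ge\frac12$, the claim follows. ∎

The last consequence needs no Lipschitz assumption. It gives a valid existence statement in place of the one based on infimal convolution in [1].

**Corollary 5.6.** *Let $g\in\Gamma_0(\mathbb R^n)$ and $\nu\in[2,3)$. There are smooth convex functions $g_s(\cdot\,;\mu)$ that epi-converge to $g$ as $\mu\downarrow0$ and satisfy*

$$\sup|g_s(\cdot\,;\mu)-e_\mu g|\le\mu,\qquad M_\nu\big(g_s(\cdot\,;\mu)\big)\le C_\nu(n\log 2n)^{\nu/2}\mu^{\nu/2-2}.$$

*Proof.* Apply Theorem 5.4 to $e_\mu g$ with $\varepsilon=\mu$. A perturbation that tends to zero uniformly does not change an epi-limit. ∎

## 6. Conclusion

Order three is the exact threshold for uniform self-concordant smoothing of Lipschitz convex functions, in every dimension. At each lower order, every such function can be smoothed with a constant that is polynomial in $n$ and has the optimal worst-case dependence on $L$ and $\varepsilon$. Along lines, no penalty is harder than the normalized $\ell_1$-norm by more than a factor $C_\nu\sqrt{\log 2n}$.

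We have not determined whether this logarithm is necessary. We have also not determined the exponent of $n$ in $\mathcal M_\nu$, which our bounds place between $1/2$ and $\nu/2$. Finally, the general construction proves existence only: it uses exponentially many boxes and a limiting argument, and we make no claim that it can be evaluated efficiently.

## References

1. A. D. Adeoye and A. Bemporad, *Self-concordant smoothing in proximal quasi-Newton algorithms for large-scale convex composite optimization*, Optim. Methods Softw. (2026); arXiv:2309.01781.
2. D. Azagra, *Global and fine approximation of convex functions*, Proc. Lond. Math. Soc. 107 (2013).
3. F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat. 4 (2010).
4. A. Beck and M. Teboulle, *Smoothing and first order methods: a unified framework*, SIAM J. Optim. 22 (2012).
5. S. Bubeck and R. Eldan, *The entropic barrier: a simple and optimal universal self-concordant barrier*, arXiv:1412.1587.
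6. J. V. Burke and T. Hoheisel, *Epi-convergence properties of smoothing by infimal convolution*, Set-Valued Var. Anal. 25 (2017).
7. G. C. Calafiore, S. Gaubert and C. Possieri, *Log-sum-exp neural networks and posynomial models for convex and log-log-convex data*, arXiv:1806.07850.
8. N. Cesa-Bianchi and G. Lugosi, *On prediction of individual sequences*, Ann. Statist. 27 (1999).
9. S. Gopi, Y. T. Lee, D. Liu, R. Shen and K. Tian, *Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler*, arXiv:2302.06085.
10. L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007).
11. D. McFadden, *Modelling the choice of residential location*, in Spatial Interaction Theory and Planning Models, North-Holland, 1978.
12. Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. 103 (2005).
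13. Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
14. D. M. Ostrovskii and F. Bach, *Finite-sample analysis of M-estimators using self-concordance*, Electron. J. Stat. 15 (2021).
15. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973).
16. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
17. T. Samakhoana and B. Grimmer, *The optimal smoothings of sublinear functions and convex cones*, arXiv:2508.06681.
18. T. Sun and Q. Tran-Dinh, *Generalized self-concordant functions: a recipe for Newton-type methods*, Math. Program. 178 (2019).
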